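# The Price of Stability of Variety-Seeking Jump Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a variety-seeking jump game, $n$ agents of $k$ types occupy nodes of a graph, and each wants as many other types as possible among its neighbors. Narayanan, Opatrny, Tummala and Voudouris proved that the price of stability is at least $3/2$, both for the number of colorful edges and for the social welfare, and left tight bounds open. We settle the question for colorful edges: for every fixed $k\ge3$ the price of stability is $\Theta(n)$, even on regular graphs with at most $(2+\varepsilon)n$ nodes. We also determine how it depends on the size of the small types. Suppose that two types have at least $n/3$ agents each, and every other type has between $g\ge 2$ and $\sqrt n$ agents. For fixed $k\ge 3$, the price of stability is then $\Theta\big((n/g)^{(2k-4)/(2k-3)}\big)$, which is $\Theta((n/g)^{2/3})$ for three types. For the social welfare, we raise the lower bound to $2-2/k$ for even $k$.

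## 1 Introduction

Schelling [1969, 1971] showed that a mild preference for similar neighbors can lead to segregation. His model has since been studied as a game in which agents occupy the nodes of a graph and relocate whenever this raises their utility. Some recent work reverses the preference and asks whether agents who value diversity end up in diverse neighborhoods.

Narayanan et al. [2025a] introduced *variety-seeking jump games*, where an agent's utility is the number of other types among its neighbors and an agent may jump to any empty node. They measured diversity by the *social welfare* and by the number of *colorful edges*, which join agents of different types. For both measures, the worst equilibrium can be a factor $\Theta(n)$ from optimal. For the best equilibrium, which a planner could propose to the agents, they proved only that a loss approaching $3/2$ can be unavoidable. It thus remained possible that stability never costs more than a constant factor.

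### 1.1 Our Contribution

We show that, for colorful edges, the price of stability has the same order as the price of anarchy. It is $1$ for two types and $\Theta(n)$ for every fixed $k\ge3$ (Theorem 4.1). The lower bound uses a regular graph with at most $(2+\varepsilon)n$ nodes and a type that consists of a single agent. For three types, one a single agent and the others of size at least $n/3$, this number of nodes is a sharp threshold: with at most $(2-\varepsilon)n$ nodes, the price of stability is bounded by a constant that depends only on $\varepsilon$ (Theorem 4.2).

We next show that the loss does not depend on having a single-agent type. Consider games with two types of at least $n/3$ agents each and $k-2$ minority types of between $g$ and $\sqrt n$ agents each. For fixed $k\ge3$, their price of stability for colorful edges is (Theorem 4.4)

$$\Theta(n)\ \text{ if } g=1,\qquad\qquad \Theta\Big((n/g)^{\frac{2k-4}{2k-3}}\Big)\ \text{ if } g\ge2 .$$

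The lower bound, which uses graphs of polynomial size, also holds for minorities of up to $n/(4(k-2))$ agents. It is therefore unbounded whenever $g=o(n)$. The upper bound comes from a new existence result: for $g\ge2$, each game in the class whose optimum is large enough has an equilibrium with many colorful edges (Theorem 3.4).

In these lower bounds, every assignment leaves an empty node that is adjacent to all types. At equilibrium, each agent must then be adjacent to every other type, and the minorities are too small to reach much of the dense part of the graph. All our lower-bound games have equilibria, and all their agents are strategic.

Finally, for the social welfare, we improve the lower bound from $3/2$ to $2-2/k$ for even $k$ (Theorem 4.5). We do not have a matching upper bound for this objective.

### 1.2 Related Work

Strategic Schelling games with similarity-seeking agents were studied by Chauhan et al. [2018], Echzell et al. [2019] and Agarwal et al. [2021]. The last of these papers shows that the price of stability can be unbounded if some agents are not allowed to move. Bilò et al. [2022] proved a polynomial lower bound on the price of stability of swap games with single-peaked utilities. For jump games in which agents maximize the fraction of different-type neighbors, Narayanan et al. [2025b] proved a lower bound of $65/62$. The variety-seeking utility was studied for swap games by Li et al. [2025].

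The closest work is that of Narayanan et al. [2025a], whose bound of $3/2$ is, to our knowledge, the best previous lower bound for either objective. Their example already pulls single-agent types away from the nodes where they are most useful, and our social welfare example extends it. Our upper bound borrows two ideas from extremal graph theory. One is passing to the common neighbors of random nodes, as in dependent random choice [Fox and Sudakov, 2011]. The other is comparing the numbers of four-cycles and three-edge paths, which goes back to Erdős and Simonovits [1970].

## 2 Preliminaries

A game consists of $n$ agents, partitioned into $k$ types, and a connected graph $G=(V,E)$ with $|V|>n$. An *assignment* puts the agents on distinct nodes. The *utility* of an agent is the number of types, other than its own, on adjacent nodes. An assignment is an *equilibrium* if no agent can strictly increase its utility by jumping to an empty node.

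The social welfare $\mathrm{SW}$ is the sum of the utilities, and $\mathrm{CE}$ is the number of colorful edges. We write $\mathrm{OPT}$ for the maximum of $\mathrm{CE}$ over all assignments. For $f\in\{\mathrm{SW},\mathrm{CE}\}$, the *price of stability* of a game is the maximum of $f$ over all assignments divided by its maximum over equilibria. For a class of games, we take the supremum over the games that have an equilibrium.

Throughout, $k$ and $\varepsilon\in(0,1]$ are fixed and $n$ is sufficiently large. Hidden constants depend only on $k$ and, where it appears, on $\varepsilon$. We write $N(v)$ for the set of nodes adjacent to $v$, and $e(F)$ for the number of edges of a graph $F$.

A *$g$-minority game* has $k\ge3$ types. Two of them, red and blue, have at least $n/3$ agents each. The other $s=k-2$ types, numbered $1,\dots,s$, have between $g$ and $\sqrt n$ agents each. We set

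$$\alpha=\frac{2s}{2s+1},\qquad p=\Big(\frac gn\Big)^{\frac1{2s+1}},\qquad\text{so that}\qquad g=np^{2s+1},\quad (n/g)^\alpha=p^{-2s}.$$

An agent is *saturated* if its utility is $k-1$, the largest possible value.

**Lemma 2.1.** *If some empty node is adjacent to agents of all $k$ types, then the assignment is an equilibrium if and only if all agents are saturated.*

*Proof.* Any agent would get utility $k-1$ at that node, since its departure affects only its own type. No agent can get more. ∎

**Lemma 2.2** (Narayanan et al. [2025a, Lemma 4.4 and Theorem 4.5]). *If the largest type has $n_{\max}$ agents, every equilibrium has at least $(n-n_{\max})/2$ colorful edges. Moreover, every equilibrium satisfies $\mathrm{OPT}/\mathrm{CE}=O(n)$.*

In particular, every equilibrium of a $g$-minority game has at least $n/6$ colorful edges.

We use three standard facts. In the first two, $F$ is a graph with $\nu$ nodes.

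- **(F1)** For $2\le t\le\nu$, $F$ has a bipartite subgraph with $t$ nodes and at least $\frac{t(t-1)}{2\nu(\nu-1)}e(F)$ edges. (Take a random set of $t$ nodes and a random cut.)
- **(F2)** If $\tau>0$ and $e(F)>\tau\nu$, then $F$ has a subgraph with minimum degree at least $\tau$ and at least $e(F)-\tau\nu$ edges. (Repeatedly delete nodes of degree less than $\tau$.)
- **(F3)** A binomial variable $Y$ with mean $\mu$ satisfies $\Pr[Y\le\mu/2]\le\exp(-\mu/8)$, and $\Pr[Y\ge t]\le2^{-t}$ for $t\ge6\mu$ [Mitzenmacher and Upfal, 2005, Chapter 4].

## 3 Existence of Equilibria

In this section we construct equilibria with many colorful edges in minority games. These are needed only for our upper bounds, so the lower bounds of Section 4 can be read independently.

A *core* is a placement of some of the agents in which every placed agent is saturated. The following lemma extends the potential argument for two types of Narayanan et al. [2025a].

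**Lemma 3.1.** *If all agents outside a core are red or blue, then the core extends to an equilibrium.*

*Proof.* Place the remaining agents arbitrarily and let agents make improving jumps. The agents of the core stay saturated and never jump. Hence the number $w(v)$ of types other than red and blue adjacent to a node $v$ never changes.

A red or blue agent at $v$ has utility $w(v)+1$ if it has a neighbor of the opposite color, and $w(v)$ otherwise. An improving jump therefore cannot decrease $w$. If it leaves $w$ unchanged, the agent had no neighbor of the opposite color before the jump and has one after it. Thus the pair consisting of the sum of $w$ over occupied nodes and the number of red–blue edges increases lexicographically, and the process ends. ∎

We will build a core inside a dense subgraph. For the next two lemmas, let $d$ be an integer with $dp^s\ge n^{1/6}$. Let $H$ be a bipartite graph with at most $n/3$ nodes, at least $dn/3$ edges, and minimum degree at least $d$.

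A *frame* in $H$ consists of disjoint node sets $X_1,\dots,X_s$, whose members are called *hubs*, and a subgraph $J$ containing no hub, such that:

- every node of $J$ has a neighbor in each $X_j$;
- $J$ has minimum degree at least $\gamma dp^s$ and at least $\gamma dnp^{2s}$ edges.

Here $\gamma>0$ depends only on $k$ and is small enough for both lemmas.

**Lemma 3.2.** *$H$ has a frame with at most $2s(1+pn/d)$ hubs.*

*Proof.* Let $\pi=p/d$. Independently, each node joins $X_j$ with probability $\pi$ for each $j$, and is not a hub with the remaining probability $1-s\pi\ge1/2$. Let $\mathcal E$ be the event that there are at most $2s+2s\pi n$ hubs.

For each node $v$, fix a set $N_v$ of exactly $d$ neighbors. Let $W$ be the set of non-hubs $v$ for which $N_v$ meets every $X_j$. A union bound gives $\Pr[v\in W]\le(d\pi)^s=p^s$.

Fix an edge $uv$ and let $\ell=\lfloor(d-1)/(2s)\rfloor\ge d/(4s)$. Choose $2s$ pairwise disjoint sets of size $\ell$: sets $A_1,\dots,A_s\subseteq N_u\setminus\{v\}$ and sets $B_1,\dots,B_s\subseteq N_v\setminus\{u\}$. The following events concern disjoint sets of nodes, so they are independent.

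- Neither $u$ nor $v$ is a hub. This has probability at least $1/4$.
- The set $A_j$ contains exactly one hub, and this hub is in $X_j$; likewise for $B_j$. Since $s\pi\ell\le1/2$, each of these $2s$ events has probability $\ell\pi(1-s\pi)^{\ell-1}\ge\ell\pi/2\ge p/(8s)$.
- The remaining nodes include at most $2s\pi n$ hubs. By Markov's inequality, this has probability at least $1/2$.

Together these events imply $\mathcal E$ and $u,v\in W$. They all occur with probability at least $\beta p^{2s}$, where $\beta=(8s)^{-2s}/8$. With $\tau=\beta dp^s/2$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot e(H[W])-\tau|W|\big]\ \ge\ \beta p^{2s}\frac{dn}3-\tau p^s\frac n3\ =\ \frac\beta6\,dnp^{2s}.$$

Fix an outcome that attains at least this value. The value is positive, so $\mathcal E$ holds. Applying (F2) to $H[W]$ gives $J$. ∎

When a minority has very few agents, it has none to spare as neighbors for the hubs of other types. In that case we make the hubs adjacent to each other.

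**Lemma 3.3.** *If $d\ge pn$, then $H$ has a frame with $X_j=\{a_j,b_j\}$ in which $a_i$ is adjacent to $b_j$ for all $i,j$, and every hub has at least $\gamma dp^s$ neighbors in $J$.*

*Proof.* For a bipartite graph $F$ with sides $L,R$ and $e>0$ edges, let

$$\sigma=\frac e{|L||R|},\qquad \delta=\frac e{|L|+|R|}.$$

We claim that, if $\sigma\delta\ge6$, there is an edge $ab$ with $a\in L$ such that the subgraph $F'$ induced by the sides $N_F(b)\setminus\{a\}$ and $N_F(a)\setminus\{b\}$ has parameters

$$\sigma'\ge\sigma/6,\qquad\delta'\ge\sigma\delta/6,\qquad e'\ge\sigma^2e/6.\tag{1}$$

Let $M$ be the $L\times R$ adjacency matrix of $F$ and $\lambda$ its largest singular value. Then $\lambda\ge e/\sqrt{|L||R|}=\sigma\sqrt{|L||R|}$, and so $\lambda^2\ge\sigma e$. Let $f(ab)$ be the number of edges between $N_F(b)$ and $N_F(a)$. Summing over the edges of $F$, we have $\sum f(ab)=\operatorname{tr}\big((MM^{\mathsf T})^2\big)\ge\lambda^4$. On the other hand,

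$$\begin{aligned}
\sum\sigma\deg(a)\deg(b)&=\sigma\,\mathbf 1^{\mathsf T}MM^{\mathsf T}M\mathbf 1\le\sigma\lambda^3\sqrt{|L||R|}\le\lambda^4,\\
\sum\sigma\delta\,(\deg(a)+\deg(b))&=\sigma\delta\big(\|M\mathbf 1\|^2+\|M^{\mathsf T}\mathbf 1\|^2\big)\le\sigma\delta\lambda^2(|L|+|R|)\le\lambda^4,\\
\sum\sigma^2e&=\sigma^2e^2\le\lambda^4 .
\end{aligned}$$

Hence some edge satisfies

$$3f(ab)\ge\sigma\deg(a)\deg(b)+\sigma\delta\,(\deg(a)+\deg(b))+\sigma^2e .$$

Removing $a$ and $b$ deletes at most $\deg(a)+\deg(b)\le3f(ab)/(\sigma\delta)\le f(ab)/2$ of the edges counted by $f(ab)$. So $e'\ge f(ab)/2$, and the three terms on the right give the three inequalities in (1).

Now apply the claim $s$ times, starting from $H$, which has $\sigma\ge12d/n\ge p$, $\delta\ge d$ and $e\ge dn/3$. By (1), after $i$ steps we have $\sigma=\Omega(p)$, $\delta=\Omega(dp^i)$ and $e=\Omega(dnp^{2i})$. For $i<s$ this gives $\sigma\delta=\Omega(dp^s)=\Omega(n^{1/6})$, so the next step is allowed.

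Let $a_jb_j$ be the edge chosen in step $j$. In all later graphs, one side lies in $N(a_j)$ and the other in $N(b_j)$. Thus every $a_i$ is adjacent to every $b_j$. Apply (F2) with $\tau=\delta/2$ to the last graph to obtain $J$. Each hub is adjacent to a whole side of $J$, and the size of a side is at least the minimum degree of $J$. ∎

We now turn a frame into an equilibrium.

**Theorem 3.4.** *For every $k\ge3$ there is a constant $C$ such that every $g$-minority game with $g\ge2$ and $\mathrm{OPT}\ge Cn(n/g)^\alpha$ has an equilibrium with $\Omega\big(\mathrm{OPT}\cdot(g/n)^\alpha\big)$ colorful edges.*

*Proof.* Let $K=\max\{8s(1+k^2),\,2k^2/\gamma\}$, $C=40K$ and $d=\lfloor\mathrm{OPT}/(20n)\rfloor$. Then

$$d\ge\frac{\mathrm{OPT}}{40n}\ge Kp^{-2s},\qquad dp^s\ge p^{-s}\ge(n/g)^{1/3}\ge n^{1/6}.$$

By (F1), the nodes of an optimal assignment contain a bipartite subgraph with $\lfloor n/3\rfloor$ nodes and at least $\mathrm{OPT}/20\ge dn$ edges. By (F2) with $\tau=d$, this contains a graph $H$ as required above. If $g\le K$, then $d\ge gp^{-2s}=pn$, and we take the frame of Lemma 3.3. Otherwise, we take the frame of Lemma 3.2.

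Let $h$ be the number of hubs and $\nu$ the number of nodes of $J$. Since $e(J)\ge\gamma Kn$, we have $\nu\ge\sqrt{2e(J)}\ge2k\sqrt n$.

Label each node of $J$ with one of the $k$ types, uniformly and independently. Call a hub *good* if its neighbors in $J$ carry all $k$ labels, and *bad* otherwise. We claim that some labeling has the following properties.

1. Every node of $H$ with at least $\gamma n^{1/6}$ neighbors in $J$ has neighbors of all labels. This includes every node of $J$.
2. Every label appears at least $\sqrt n$ times.
3. At least $e(J)/k^2$ edges of $J$ join a red label to a blue label.
4. At most $2k^2h$ nodes of $J$ are adjacent to bad hubs.

Property 1 fails with probability at most $nk(1-1/k)^{\gamma n^{1/6}}=o(1)$, and property 2 fails with probability $o(1)$ by (F3).

The count in property 3 has mean $2e(J)/k^2$. Disjoint edges are labeled independently, so its variance is at most

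$$\sum_v\deg_J(v)^2\le2\nu\, e(J)\le\frac{4e(J)^2}{\gamma n^{1/6}} .$$

By Chebyshev's inequality, property 3 fails with probability $o(1)$.

For property 4, a hub with $\ell$ neighbors in $J$ contributes at most $\ell k(1-1/k)^\ell\le k^2$ nodes in expectation. So this property fails with probability at most $1/2$. The claim follows.

Fix such a labeling. Put a red or blue agent on every node with the corresponding label, which is possible because $\nu\le n/3$. Put an agent of type $j$ on every good hub in $X_j$. We distinguish two cases.

**Case 1: $g\le K$.** All hubs are good by property 1, and each hub is adjacent to hubs of all minority types. We have used $2\le g$ agents of each minority type.

**Case 2: $g>K$.** Here $pn/d\le g/K$, so $h\le4sg/K$. Let $D$ consist of the good hubs and the nodes of $J$ adjacent to bad hubs. For each $v\in D$ and each minority type $j$, choose a neighbor of $v$ in $J$ with label $j$, and put an agent of type $j$ on it unless one is already there. Including the hubs, we use at most $h+|D|\le(2+2k^2)h\le g$ agents of each minority type.

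In both cases, put the remaining agents of each minority type on unused nodes with that label. Property 2 provides enough such nodes.

This placement is a core. Every good hub is adjacent to all types by construction, and every node $v$ of $J$ has red and blue neighbors. For each minority type $j$, the node $v$ also has a neighbor in $X_j$. If that hub is good, it holds an agent of type $j$. If it is bad, then $v\in D$, and $v$ was given a neighbor of type $j$.

The core contains all minority agents, and it has at least $\gamma dnp^{2s}/k^2=\Omega(\mathrm{OPT}\cdot p^{2s})$ colorful edges. Lemma 3.1 extends it to an equilibrium. ∎

## 4 Quality of Equilibria

We now bound the price of stability, first for colorful edges and then for the social welfare.

### 4.1 Colorful Edges: General Games

With two types, only an agent of utility $0$ can gain by jumping, and its jump increases $\mathrm{CE}$. An optimal assignment is then an equilibrium. One additional agent of a third type is enough to cause a linear loss.

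**Theorem 4.1.** *For every fixed $k\ge3$ and $\varepsilon\in(0,1]$, the price of stability for colorful edges is $\Theta(n)$, even on regular graphs with at most $(2+\varepsilon)n$ nodes.*

*Proof.* The upper bound follows from Lemma 2.2.

For the lower bound, take a single green agent, and divide the other agents as evenly as possible among $k-1$ *large* types. Each large type has at least $n/k$ agents. Let $m=\lfloor(1+\varepsilon/2)n\rfloor$ and fix an even integer $\Delta\ge144k^2/\varepsilon$.

For all large $m$, there is a $\Delta$-regular graph $F$ on $m$ nodes whose adjacency eigenvalues, apart from the largest, have absolute value at most $3\sqrt\Delta$ [Friedman, 2008]. By the expander mixing lemma [Alon and Chung, 1988], if no node of a set $T$ has a neighbor in a set $S$, then $|S||T|\le9m^2/\Delta$. Since $m\le 2n$, this gives

$$|S|\ge n/k\quad\Longrightarrow\quad\text{at most }\varepsilon n/(4k)\text{ nodes of }F\text{ have no neighbor in }S.\tag{2}$$

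The graph $G$ consists of a left and a right copy of $F$, together with all edges between the two copies. It is regular and has $2m\le(2+\varepsilon)n$ nodes. Placing one large type on the left and all other agents on the right shows that $\mathrm{OPT}\ge n^2/k^2$.

The game has an equilibrium. Put the green agent on a left node, one agent of each large type on left neighbors of that node, and all other agents on the right. Then every agent is saturated.

Now consider any equilibrium. By symmetry, assume that the green agent is on the left. A type that is present on the left is adjacent to every right node. Any other type is large and lies entirely on the right, so by (2) it is adjacent to all but $\varepsilon n/(4k)$ right nodes. Hence at most $\varepsilon n/4$ right nodes miss some type.

At least $m-(n-1)>\varepsilon n/2$ right nodes are empty, so one of them is adjacent to all types. By Lemma 2.1, every non-green agent is adjacent to the green agent. The left copy therefore holds at most $\Delta+1$ agents, and

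$$\mathrm{CE}\le(\Delta+1)n+\Delta n/2=O(n).$$

The price of stability is thus $\Omega(n)$. ∎

For $k=3$, this game is a $1$-minority game. Within that class, the constant $2$ in the number of nodes cannot be lowered.

**Theorem 4.2.** *For every fixed $\varepsilon\in(0,1)$, the price of stability for colorful edges is $O(1)$ in $1$-minority games with three types, a single minority agent, and at most $(2-\varepsilon)n$ nodes.*

*Proof.* Call the minority agent green. By Lemma 2.2, we may assume that $\mathrm{OPT}\ge C'n$ for a large constant $C'=C'(\varepsilon)$. We construct an equilibrium with $\Omega(\mathrm{OPT})$ colorful edges.

**Case 1: some node $v$ has $2\le\deg(v)\le(1-\varepsilon/4)n$.** By (F1), some set $S$ of $\lfloor\varepsilon n/5\rfloor$ nodes spans $\Omega(\mathrm{OPT})$ edges. Extend $S\cup N(v)\cup\{v\}$ to a set of exactly $n$ nodes. Put the green agent on $v$, a red and a blue agent on two neighbors of $v$, and the other agents on the rest of the set uniformly at random.

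Apart from at most $3n$ edges at the three fixed nodes, each edge inside $S$ is colorful with probability at least $1/5$. Since $C'$ is large, some outcome has $\Omega(\mathrm{OPT})$ colorful edges.

Now let agents make improving jumps. The green agent is saturated and $N(v)$ is full, so a red or blue agent gets at most $1$ by jumping. Only agents of utility $0$ jump, and none of them is on $N(v)$. These conditions therefore persist, and each jump increases $\mathrm{CE}$. The process ends in the desired equilibrium.

**Case 2: every node of degree at least $2$ has degree more than $(1-\varepsilon/4)n$.** Since $\mathrm{OPT}>n$, the graph is not a star, so there are at least two such nodes. Any two of them have more than

$$2(1-\varepsilon/4)n-(2-\varepsilon)n=\varepsilon n/2$$

common neighbors, and these again have degree at least $2$.

Fix such a node $v$. More than $\varepsilon n/2$ nodes of $N(v)$ each have more than $\varepsilon n/2$ neighbors in $N(v)$, so $N(v)$ spans $\Omega(n^2)$ edges. By (F1), it contains a bipartite subgraph with at most $n/3$ nodes and $\Omega(n^2)$ edges. Discard the isolated nodes of this subgraph. Put red agents on one side, blue agents on the other, and the green agent on $v$. This is a core, and Lemma 3.1 extends it to an equilibrium with $\Omega(n^2)$ colorful edges. ∎

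### 4.2 Colorful Edges: Minority Games

The example of Theorem 4.1 fails with two green agents, since one can sit in each copy of $F$. For larger minorities, we plant a moderately dense graph in a sparse background that forces all agents to be saturated. Let $c=2k+3$.

**Lemma 4.3.** *There is a graph $B$ on $n^{2k+2}$ nodes, with a set $P$ of $n$ nodes, such that:*

- **(B1)** *every set of at most $k$ nodes has more than $n$ common neighbors;*
- **(B2)** *every set of $n$ nodes spans fewer than $cn$ edges;*
- **(B3)** *every node has fewer than $c$ neighbors in $P$.*

*Proof.* Fix $P$, and include each edge independently with probability $n^{-2}$. There are $n^{c-1}$ nodes.

The number of common neighbors of $k$ given nodes is binomial with mean at least $n^2/2$. By (F3), (B1) fails with probability at most $n^{(c-1)k}\exp(-n^2/16)$. Property (B2) fails with probability at most $n^{(c-1)n}\binom{n^2}{cn}n^{-2cn}\le n^{-n}$, using $\binom{n^2}{cn}\le(3n/c)^{cn}\le n^{cn}$. Property (B3) fails with probability at most $n^{c-1}\binom nc n^{-2c}\le1/n$. These probabilities sum to $o(1)$. ∎

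**Theorem 4.4.** *For every fixed $k\ge3$ and every $1\le g\le\sqrt n$, the price of stability for colorful edges in $g$-minority games is*

$$\Theta(n)\ \text{ if }g=1,\qquad\qquad\Theta\Big((n/g)^{\frac{2k-4}{2k-3}}\Big)\ \text{ if }g\ge2 .$$

*The lower bound also holds for $\sqrt n<g\le n/(4s)$, in games with $s=k-2$ types of exactly $g$ agents and two types of at least $n/3$ agents.*

*Proof.* For $g=1$, the upper bound follows from Lemma 2.2. For $g\ge2$, it follows from Theorem 3.4 when $\mathrm{OPT}\ge Cn(n/g)^\alpha$. When $\mathrm{OPT}$ is smaller, the ratio is at most $6C(n/g)^\alpha$, since every equilibrium has at least $n/6$ colorful edges.

For the lower bound, give each minority type exactly $g\le n/(4s)$ agents, and split the others as evenly as possible between red and blue. Each of these two types gets at least $n/3$ agents. Let $G$ be the union of the graph $B$ of Lemma 4.3 and a graph $H$ on $P$, to be chosen below. By (B1), $G$ is connected. A uniformly random assignment to $P$ makes each edge of $H$ colorful with probability at least $2/9$, so

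$$\mathrm{OPT}\ge\tfrac29\,e(H).\tag{3}$$

The game has an equilibrium. By (B1), we can greedily find a clique of size $k$. Put one agent of each type on it, and all other agents on common neighbors of the clique. Then every agent is saturated.

Now consider any equilibrium and pick one agent of each type. By (B1), they have an empty common neighbor, so all agents are saturated by Lemma 2.1. Define the following subsets of $P$:

- $X_j$ is the set of nodes that hold agents of minority type $j$, so $|X_j|\le g$;
- $W$ is the set of nodes outside $X_1\cup\dots\cup X_s$ that have an $H$-neighbor in every $X_j$;
- $Z$ is the set of nodes that hold a minority agent or are adjacent to one in $B$.

By (B3), $|Z|\le csg$. An agent on $P\setminus Z$ must be adjacent to every minority type through edges of $H$, so its node is in $W$. Together with (B2), this gives

$$\mathrm{CE}\le cn+e(H[W\cup Z]).\tag{4}$$

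It remains to choose $H$ with many edges so that the right side of (4) is always $O(n)$.

**Case 1: $g=1$.** Let $H$ be the balanced complete bipartite graph on $P$. Since $|X_1|\le1$, the set $W$ is independent in $H$. Hence $e(H[W\cup Z])\le|Z|\,n=O(n)$. By (3) and (4), the price of stability is $\Omega(n)$.

**Case 2: $g\ge2$.** Include each pair of nodes of $P$ in $H$ independently with probability $\rho=p/g$, and note that $\rho n=p^{-2s}$. Let $c_1=s(2s+3)+6$ and $c_2=c_1+cs$. We show that each of the following holds with probability $1-o(1)$.

- **(H1)** $e(H)\ge np^{-2s}/5$.
- **(H2)** For all disjoint $X_1,\dots,X_s\subseteq P$ of size at most $g$, the corresponding set $W$ has at most $c_1np^s$ nodes.
- **(H3)** Every set of at most $c_2np^s$ nodes spans at most $3c_2^2n$ edges of $H$.

Property (H1) follows from (F3), since $e(H)$ has mean $(n-1)p^{-2s}/2$.

For (H2), fix $X_1,\dots,X_s$. Each other node belongs to $W$ independently, with the same probability, which is at most $(g\rho)^s=p^s$. By (F3), $\Pr[|W|>c_1np^s]\le2^{-c_1np^s}$. There are at most $(3n/g)^{sg}$ choices of the sets, and

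$$sg\log_2\frac{3n}g\le sg\Big(2+(2s+1)\log_2\frac1p\Big)\le s(2s+3)\frac gp\le s(2s+3)\,np^s .$$

So (H2) fails with probability at most $2^{-6np^s}$. This is $o(1)$, because $np^s\ge\sqrt n$.

For (H3), a fixed set of at most $c_2np^s$ nodes spans at most $\rho(c_2np^s)^2/2=c_2^2n/2$ edges in expectation. By (F3) and a union bound, (H3) fails with probability at most $2^n\cdot2^{-3c_2^2n}=o(1)$.

Fix a graph $H$ with all three properties. Since $g\le np^s$, (H2) gives $|W\cup Z|\le c_2np^s$ in every equilibrium. Then $\mathrm{CE}=O(n)$ by (H3) and (4). By (H1) and (3), $\mathrm{OPT}=\Omega(np^{-2s})$. The price of stability is therefore $\Omega(p^{-2s})=\Omega((n/g)^\alpha)$. ∎

### 4.3 Social Welfare

In the lower-bound games above, every equilibrium has the largest possible social welfare. A bound for this objective needs a different example.

**Theorem 4.5.** *For every even $k\ge4$, the price of stability for the social welfare is at least $2-2/k-o(1)$ as $n\to\infty$, even on complete bipartite graphs.*

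*Proof.* Take $k-1$ types of one agent each, called *singletons*, and $n-k+1$ red agents. The graph is complete bipartite, with a side $Q$ of $k-1$ nodes and a side $P$ of $n$ nodes. Placing the singletons on $Q$ and the red agents on $P$ gives welfare at least $(n-k+1)(k-1)$.

To obtain an equilibrium, put $k/2$ singletons on $Q$ and all other agents on $P$. Every agent then has utility $k/2$, and no node is adjacent to more than $k/2$ types.

Now consider any equilibrium, and let $j$ be the number of singletons on $Q$. If $j\ge1$, then $P$ has an empty node. A singleton on $Q$ has utility at most $k-j$ and would get at least $j-1$ at that node. Hence $2j\le k+1$, and so $j\le k/2$.

The red agents on $P$ have utility $j$, and there are fewer than $2k$ other agents. Thus $\mathrm{SW}\le nk/2+2k^2$, and the bound follows. ∎

## 5 Conclusion and Open Problems

We showed that requiring stability can cost a factor $\Theta(n)$ in the number of colorful edges, already with three types. For games with two large types and a fixed number of minorities of at most $\sqrt n$ agents, we determined this cost up to a constant factor in terms of the smallest minority size.

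Several questions remain. Our upper bound does not cover larger minorities or more than two large types, and our lower bounds say nothing about types of equal size. For the social welfare, we do not know whether the price of stability is bounded by a constant. Finally, we have not resolved the conjecture of Narayanan et al. [2025a] that an equilibrium always exists. Theorem 3.4 confirms it only for minority games with $g\ge2$ and a large enough optimum.
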